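# Short proofs of the hole-placement theorems for spatial networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Krishnan and Martínez model the critical nodes of a large spatial network by the ball whose removal minimizes the second Neumann eigenvalue of a domain. Their main theorem concerns the convergence and stability of a dynamics that moves the ball, and a second theorem locates the optimal ball when its radius is small. We give short proofs of both, with corrections to the statements, starting from one transport identity. Invariance and the stability assertion follow in a few lines, with no linearization and no simplicity assumption. The finite-dimensional Łojasiewicz inequality then shows that every global solution converges to a single critical point, unless the ball tends to the outer boundary. For small balls, one estimate for an ordinary differential equation gives the limiting objective in every dimension $N\ge2$. Its gradient term has the known coefficient $N/(N-1)$, in place of the coefficient $1$ originally stated. Examples explain each correction.

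## 1 Introduction

The loss of a group of nodes can lower the algebraic connectivity of a network, and one would like to know which loss lowers it most. In the continuum model of [1], the network is a domain $\Omega$, the lost nodes form a ball $B_r(x)$, and connectivity is the second Neumann eigenvalue of what remains. The main result, [1, Theorem 1], describes a flow that updates the center of the ball and a trial eigenfunction together. Its companion, [1, Theorem 2], treats the limit $r\to0$.

*Literature review.* The only argument we know for the first theorem is that of [1]. It uses a spectral linearization on a fixed domain, LaSalle's principle, and a second linearization in the center. LaSalle's principle gives convergence only to a set, and linearization does not decide stability when the Hessian is singular.

Small Neumann holes have been studied extensively. Ozawa [2] found the expansion of a simple eigenvalue in the plane, and Jimbo [3] treated tubular holes, both with a Dirichlet outer boundary. Analytic expansions for the Neumann problem are given in [4]. The closest work is that of Felli, Liverani and Ognibene [5, 6], which contains the expansion (8) below at a fixed center. Their proof combines torsion functions, a lemma on small eigenvalues and a blow-up analysis, and treats $N=2$ separately. On surfaces, [7] constructs an approximate eigenfunction with three correctors; see [8] for higher-dimensional manifolds. These papers also cover nonspherical holes or multiple eigenvalues, which our expansion does not.

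Several of our ingredients are borrowed. Obtaining a small-hole expansion as a limit of shape derivatives is the approach of [9], and also that of [1]. Lemma 3 is a form of the stability theorem of Rauch and Taylor [10]. The finite-length argument is due to Łojasiewicz [11], and the reduction in Lemma 2 is the quadratic case of Simon's [12]. For the relation between stability and minimality in finite-dimensional gradient systems, see [13].

*Statement of Contributions.* We derive invariance, dissipation and the stability assertion of the first theorem from identity (1), and remove both linearizations. The Łojasiewicz inequality takes the place of LaSalle's principle and yields convergence to a single point. For the second theorem, we observe that each spherical harmonic component of an eigenfunction is an explicit harmonic profile times a damped oscillator. A bound on that oscillator, uniform in the degree and the radius, replaces correctors, torsion functions and blow-up. It also gives the limit of the derivative in $r$, which is the quantity considered in [1].

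Our statements differ from the printed ones in three respects.

1. The formula in [1, Theorem 2] is false as printed. We prove the corrected formula, locally uniformly in $\Omega$. The assertion about nodal points holds for both formulas.
2. "Critical point" in [1, Theorem 1] is taken to mean a critical point of the joint problem [1, (6)] to which that theorem refers. The limit can belong to a higher eigenvalue.
3. Convergence is proved unless the ball tends to $\partial\Omega$. The argument of [1] leaves this case out implicitly, since it concludes with the interior first-order condition.

*Organization.* Sections 2 and 3 fix the notation and tools, and Section 4 recalls the problem. The theorems are stated in Section 5, and Section 6 gives an example for each of the three points above. Section 7 concludes, and the proofs are in the Appendix.

## 2 Notation

Throughout, $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded connected Lipschitz domain, and $\tilde\Omega_r=\{x\in\Omega\mid \operatorname{dist}(x,\partial\Omega)>r\}$. For $p=(x,r)$ with $x\in\tilde\Omega_r$, we write $B=B_r(x)$ and $D=D(p)=\Omega\setminus\overline B$. The outer normal $\mathbf n$ of $D$ points into the ball on $\partial B$.

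The Neumann eigenvalues of $D$ are $0=\mu_1<\mu_2(x,r)\le\cdots$, and those of $\Omega$ are $\mu_k^\Omega$. Eigenfunctions have unit $L^2$ norm, and the Neumann condition on $\partial\Omega$ is understood weakly. An unmarked norm $\|\cdot\|$ is an $L^2$ norm. The unit sphere $S$ carries its uniform probability measure, and $\Pi_\ell$ is the projection onto spherical harmonics of degree $\ell$. Constants $C$ may change from line to line.

## 3 Preliminaries

Let $p(t)$ be a $C^1$ curve. A family $\psi(t)\in H^1(D(p(t)))$ is *regular* if $\psi$ and $\nabla\psi$ are $C^1$ in $(t,y)$ inside $\Omega$, up to the moving sphere, and $t\mapsto\psi(t)$ is $C^1$ with values in $H^1$ near $\partial\Omega$. The transport formula for a moving ball is
$$\frac d{dt}\int_Dg=\int_D\partial_tg+\int_{\partial B}g\,(\dot x\cdot\mathbf n-\dot r).$$
Fix $\lambda\in\mathbb R$. At any instant at which $\Delta\psi\in L^2$ and the Neumann condition holds, this formula and Green's identity give
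$$\frac d{dt}\int_D\big(|\nabla\psi|^2-\lambda\psi^2\big)=-2\int_D(\Delta\psi+\lambda\psi)\,\partial_t\psi+\int_{\partial B}\big(|\nabla\psi|^2-\lambda\psi^2\big)(\dot x\cdot\mathbf n-\dot r).\tag{1}$$

To compare different domains, fix $p_0=(x_0,r_0)$ and $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $\overline{B_{r_0}(x_0)}$. For $p$ near $p_0$, the map
$$T_p(y)=y+\chi(y)\big[x-x_0+(r/r_0-1)(y-x_0)\big]$$
is a diffeomorphism from $D(p_0)$ onto $D(p)$. We identify $\psi$ with $u=\psi\circ T_p\in H:=H^1(D(p_0))$. Convergence of $(p,\psi)$ means convergence of $(p,u)$. Define a self-adjoint operator $A(p)$ on $H$ by
$$Q(p,u)=\langle A(p)u,u\rangle_H=\int_{D(p)}\big(|\nabla\psi|^2-\lambda\psi^2\big).$$

**Lemma 1.** ***(Moving the ball).*** *The following hold for $p$ near $p_0$.*

*(a) $A$ is analytic in $(p,\lambda)$, and $I-A(p_0)$ is compact.*

*(b) If $\psi\in H^1(D)\cap C^2(\Omega\setminus B)$ satisfies the Neumann condition and $\Delta\psi\in L^2$, then*
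$$\|A(p)u\|_H\le C\|\Delta\psi+\lambda\psi\|,\qquad \Big|\partial_pQ-\int_{\partial B}\big(|\nabla\psi|^2-\lambda\psi^2\big)(\mathbf n,-1)\Big|\le C\|\Delta\psi+\lambda\psi\|\,\|\nabla\psi\|.$$

*(c) If $\mu_k(p_0)$ is simple, then $\mu_k$ and a corresponding eigenfunction $\psi_k$ depend smoothly on $p$, and Hadamard's formula holds:*
$$(\nabla_x\mu_k,\partial_r\mu_k)=\int_{\partial B}\big(|\nabla\psi_k|^2-\mu_k\psi_k^2\big)(\mathbf n,-1).\tag{2}$$

Beyond textbook facts on Sobolev spaces and elliptic equations, we use one external result.

**Łojasiewicz inequality** [11]. *Let $G$ be real analytic near a compact set $K\subset\mathbb R^m$. There are $\theta\in[\frac12,1)$ and $\varepsilon,C>0$ such that $|G|^\theta\le C|\nabla G|$ at all points of $K$ where $|G|\le\varepsilon$.*

This is the usual local inequality, applied on a finite cover of the zero set of $G$ in $K$.

## 4 Problem Formulation

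Fix $r$, and set
$$J=\int_D|\nabla\psi|^2,\qquad \Psi=\Big\{(x,\psi)\ \Big|\ x\in\tilde\Omega_r,\ \psi\in H^1(D),\ \int_D\psi=0,\ \int_D\psi^2=1\Big\}.$$
Minimizing $\mu_2(\cdot,r)$ is equivalent to minimizing $J$ on $\Psi$, which is problem (6) of [1]. The hole-placement dynamics is
$$\begin{aligned}\dot x&=\mathbf v:=-\int_{\partial B}\big(|\nabla\psi|^2-J\psi^2\big)\mathbf n,\\ \partial_t\psi&=\Delta\psi+J\psi+a\psi+b,\qquad \nabla\psi\cdot\mathbf n=0\ \text{ on }\partial D,\end{aligned}\tag{3}$$
where $a=-\frac12\mathbf v\cdot\int_{\partial B}\psi^2\mathbf n$ and $b=-|D|^{-1}\mathbf v\cdot\int_{\partial B}\psi\,\mathbf n$.

A *solution* is a family with $x(t)\in\tilde\Omega_r$ that is regular and satisfies (3) for $t>0$, is continuous at $t=0$, and has $\dot x$ integrable near $0$. This includes the smooth solutions considered in [1]. As there, we study given solutions and do not address existence. The sliding rule that [1] adds on $\partial\tilde\Omega_r$ is never active in $\Psi$, because $\tilde\Omega_r$ is open.

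A *critical point* of $J$ on $\Psi$ is a pair in $\Psi$ satisfying the Lagrange conditions
$$\Delta\psi+J\psi=0,\qquad \nabla\psi\cdot\mathbf n=0\ \text{ on }\partial D,\qquad \mathbf v=0.\tag{4}$$
These pairs are the equilibria of (3). If $J=\mu_k(x,r)$ is simple, the last condition says that $\nabla_x\mu_k=0$, by (2).

## 5 Convergence of the dynamics and location of the critical nodes

### 5.1 Balls of fixed radius

**Theorem 1.** ***(Invariance, convergence and stability).***

*(i) A solution of (3) that starts in $\Psi$ stays in $\Psi$, and*
$$\dot J=-2\|\Delta\psi+J\psi\|^2-|\dot x|^2.\tag{5}$$

*(ii) If such a solution is defined for all $t\ge0$, then either $\operatorname{dist}(B_r(x(t)),\partial\Omega)\to0$, or it converges to a single critical point $(x^*,\psi^*)\in\Psi$. In the latter case, if $J(t)<\mu_3(x^*,r)$ for some $t$, then $\psi^*$ is a second eigenfunction and $\nabla_x\mu_2(x^*,r)=0$.*

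*(iii) A locally asymptotically stable critical point $(x^*,\psi^*)$ is a strict local minimizer of $J$ on $\Psi$. Moreover, $\mu_2(x^*,r)$ is simple with eigenfunction $\psi^*$, and $x^*$ is a strict local minimizer of $\mu_2(\cdot,r)$.*

The following lemma is needed only for (ii).

**Lemma 2.** ***(Gradient inequality for quadratic forms).*** *Let $A(x)$ be an analytic family of bounded self-adjoint operators on a Hilbert space $H$, with $I-A(x^*)$ compact, and let $Q(x,u)=\langle A(x)u,u\rangle_H$. Let $\mathcal N$ be a sufficiently small closed ball about $x^*$, and let $M>0$. There are $\theta\in[\frac12,1)$ and $\varepsilon,C>0$ such that*
$$|Q|^\theta\le C|\nabla Q|\qquad\text{whenever } x\in\mathcal N,\ \|u\|_H\le M,\ |Q|\le\varepsilon .$$
*Here $\nabla Q$ is the gradient in $(x,u)$.*

### 5.2 Balls of vanishing radius

Let $\mu=\mu_k^\Omega$, $k\ge2$, be simple, with eigenfunction $\psi$. The setting of [1] is $k=2$. For $\kappa>0$, put
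$$f_\kappa=\mu\psi^2-\kappa|\nabla\psi|^2,\qquad f=f_{N/(N-1)}.\tag{6}$$
The level sets of $\psi$ are *locally flat* at $x^*$ if, in a neighborhood of $x^*$, they are pieces of hyperplanes near every point where $\nabla\psi\ne0$. We do not assume that these hyperplanes are parallel.

**Theorem 2.** ***(Small balls and the nodal set).***

*(i) As $r\to0$, uniformly for $x$ in any compact set $K\subset\Omega$,*
$$\frac{\partial_r\mu_k(x,r)}{|\partial B_r|}\to f(x),\tag{7}$$
$$\mu_k(x,r)=\mu+|B_r|\big(f(x)+o(1)\big).\tag{8}$$
*Hence minimizers of $\mu_k(\cdot,r)$ over $K$ accumulate only at minimizers of $f$ over $K$. Every strict local minimizer (maximizer) of $f$ is a limit of local minimizers (maximizers) of $\mu_k(\cdot,r)$.*

*(ii) Suppose that the level sets of $\psi$ are locally flat at $x^*\in\Omega$, and let $\kappa>0$. Then $x^*$ is a local minimizer of $f_\kappa$ if and only if $\psi(x^*)=0$.*

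By (2), it suffices for (i) to know the eigenfunction on the small sphere. In the next two lemmas, limits are taken along any sequence with $r\to0$ and $x\to x_0\in\Omega$, and $u$ is the $k$-th eigenfunction of $D(x,r)$.

**Lemma 3.** ***(Convergence away from the ball).*** *We have $\mu_j(x,r)\to\mu_j^\Omega$ for every $j$. With a suitable choice of signs, $u\to\psi$ in $C^1_{\rm loc}(\Omega\setminus\{x_0\})$.*

**Lemma 4.** ***(The eigenfunction on the sphere).*** *Let $U(\rho)$ be the function $\omega\mapsto u(x+\rho\omega)$ on $S$. Let $Y_\ell$ be the image under $\Pi_\ell$ of the degree-$\ell$ Taylor term of $\psi$ at $x_0$. Then, for every $\ell\ge0$,*
$$r^{-\ell}\,\Pi_\ell U(r)\to\gamma_\ell Y_\ell,\qquad \Big\|\sum_{j\ge\ell}\Pi_jU(r)\Big\|_{H^1(S)}=O(r^\ell),$$
*where $\gamma_0=1$ and $\gamma_\ell=\frac{2\ell+N-2}{\ell+N-2}$ for $\ell\ge1$.*

**Remark 1.** ***(Origin of the coefficient).*** In [1], the limit (7) is stated to be $f_1$. That computation replaces $\nabla u$ on $\partial B$ by $\nabla\psi(x)$, although $\nabla u$ is tangent to the sphere. By Lemma 4, the correct approximation is $\frac N{N-1}$ times the tangential part of $\nabla\psi(x)$.

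## 6 Examples

These planar examples are not used in the proofs. In Examples 2 and 3 we do not check the hypothesis of [1] that $\mu_2$ is simple at every center, which Theorem 1 does not use.

**Example 1.** ***(The coefficient changes the minimizers).*** Let $\Omega$ be the triangle with vertices $(0,0)$, $(0,2\pi/\sqrt3)$ and $(2\pi/3,2\pi/\sqrt3)$. Put $k_1=(1,0)$ and $k_{2,3}=(-\frac12,\pm\frac{\sqrt3}2)$. By reflection, Neumann eigenfunctions extend to periodic functions that are invariant under rotation by $\pi/3$, with frequencies in the lattice generated by the $k_j$. The shortest nonzero frequencies $\pm k_j$ form one orbit. Thus $\mu_2^\Omega=1$ is simple and, up to normalization, $\psi=\sum_j\cos(k_j\cdot y)$.

For $\kappa=1,2$, the function $f_\kappa$ has nonpositive mean and $f_\kappa(0)>0$, so its minimum is negative. A minimizer over $\overline\Omega$ is also a minimizer over the plane. It therefore satisfies $\nabla\psi\neq0$ and $\psi\nabla\psi=\kappa\,\nabla^2\psi\,\nabla\psi$.

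At a common minimizer we would get $\psi=0$ and $\nabla^2\psi\,\nabla\psi=0$. The Hessian would be singular and trace-free, hence zero. The matrices $k_jk_j^\top$ are linearly independent, so all three cosines would vanish. This is impossible, since their arguments sum to zero. Hence $f_1$ and $f=f_2$ have no common minimizer over $\overline\Omega$, nor, by compactness, over any sufficiently large compact subset of $\Omega$.

**Example 2.** ***(A limit that is not critical for $\mu_2$).*** Let $\Omega=(0,\pi)\times(0,\pi/\beta)$ with $\beta>1$ and $\beta^2$ irrational, so that all eigenvalues are simple. Let $k$ be the index of $\cos3y_1\cos2\beta y_2$. The corresponding $f$ has a strict local maximum at $x_0=(\frac\pi3,\frac\pi{2\beta})$. By Theorem 2, $\mu_k(\cdot,r)$ has local maximizers $x_r\to x_0$, and these give constant solutions of (3).

Now apply Lemma 4 to the second eigenfunction $\alpha\cos y_1$. With $c=\cos\frac\pi3$ and $s=\sin\frac\pi3$, the components of $U(r)$ of degrees $0,1,2$ are, to leading order,
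$$\alpha c,\qquad -2\alpha sr\cos\varphi,\qquad -\tfrac12\alpha cr^2\cos2\varphi.$$
Multiplication by $\cos\varphi$ couples only consecutive degrees, so (2) gives
$$\partial_{x_1}\mu_2(x_r,r)=r\int_0^{2\pi}\big(\mu_2U^2-r^{-2}(\partial_\varphi U)^2\big)\cos\varphi\,d\varphi=-6\pi\alpha^2cs\,r^2+o(r^2).$$
This is nonzero for small $r$.

**Example 3.** ***(The outer boundary cannot be ignored).*** Let $\Omega=(0,L_1)\times(0,L_2)$ with $L_i\ge1$, and let $r=\frac18$. For $x=(r+\delta,r+\delta)$, take a test function equal to $1$ in the corner pocket and to $0$ beyond it, with linear transitions of length $\sqrt\delta$ in the two gaps. It gives $\mu_2(x,r)=O(\sqrt\delta)$, so $\inf_\Psi J=0$.

However, the critical values $\lambda$ of $J$ are bounded away from zero. Let $(x,\psi)$ be critical, and assume by symmetry that $x_i\le L_i/2$. Let $\xi(y)=\chi(y)y$, where the fixed cutoff $\chi$ equals $1$ on all such balls and vanishes near the sides $y_i=L_i$. Then $\xi$ is tangent to $\partial\Omega$. With $W=|\nabla\psi|^2-\lambda\psi^2$, integrate over $D$ the Rellich identity
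$$\operatorname{div}\big(W\xi-2(\xi\cdot\nabla\psi)\nabla\psi\big)=W\operatorname{div}\xi-2(\nabla\xi\,\nabla\psi)\cdot\nabla\psi .$$
Since $\xi\cdot\mathbf n=x\cdot\mathbf n-r$ on $\partial B$ and $\mathbf v=0$, we obtain $\int_{\partial B}W=O(\lambda)$.

The trace inequality holds uniformly on the quarter circle facing away from the origin. For small $\lambda$, this gives $\int_{\partial B}\psi^2\le C+C\int_{\partial B}|\nabla\psi|^2$, and therefore $\int_{\partial B}|\nabla\psi|^2\le C\lambda$. Extending $\psi$ harmonically into $B$ produces a function on $\Omega$ with energy at most $C\lambda$ and $L^2$ distance at least $1$ from the constants. Thus $\mu_2^\Omega\le C\lambda$.

Consequently, no solution with sufficiently small initial energy converges to a critical point in $\Psi$.

## 7 Conclusions

Identity (1) supplies both the dissipation law of the hole-placement dynamics and the derivative of an eigenvalue in the radius. The first leads to the convergence and stability theorem. The second, with one oscillator estimate, leads to the small-ball limit. We have not studied the existence of solutions or their continuation after the ball touches $\partial\Omega$.

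## 8 Appendix

***Proof of Lemma 1.*** (a) A change of variables gives
$$Q=\int_{D(p_0)}\big(|(\nabla T_p)^{-\top}\nabla u|^2-\lambda u^2\big)\det\nabla T_p .$$
The coefficients are analytic in $(p,\lambda)$ with values in $L^\infty$. At $p_0$ we have $Q=\|u\|_H^2-(1+\lambda)\|u\|^2$, so $I-A(p_0)$ is compact by Rellich's theorem.

(b) Green's identity gives $\langle Au,\phi\rangle_H=-\int_D(\Delta\psi+\lambda\psi)\,\phi\circ T_p^{-1}$, which is the first bound. For the second, apply (1) to $u\circ T_{p(t)}^{-1}$ with $u$ fixed. For this family, $|\partial_t\psi|\le C|\dot p|\,|\nabla\psi|$.

(c) Consider the equations $Au=0$ and $\int_D\psi^2=1$ in the unknowns $(u,\lambda)$. Their linearization at the eigenpair for $p_0$ is Fredholm of index zero, by (a). It is also injective. Indeed, pairing the first linearized equation with $u$ gives $\delta\lambda=0$, simplicity gives $\delta u\in\mathbb Ru$, and the second equation gives $\delta u=0$.

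The implicit function theorem yields a smooth branch of eigenpairs. It is the $k$-th branch, because all eigenvalues are continuous in $p$ by the min-max principle. Along it, $Q=0$, $\partial_uQ=0$ and $\partial_\lambda Q=-1$. Hence $\partial_p\mu_k=\partial_pQ$, and (b) gives (2). ∎

***Proof of Theorem 1.*** Write $R=\Delta\psi+J\psi$ and $e=(2\|R\|^2+|\dot x|^2)^{1/2}$.

(i) Let $m=\int_D\psi$ and $q=\int_D\psi^2-1$. The transport formula and the definitions of $a$ and $b$ give
$$\dot m=(J+a)m,\qquad \dot q=2(J+a)q+2bm .$$
This linear system has locally integrable coefficients and zero initial data, so $m=q=0$. It follows that $R$ is orthogonal to $1$ and to $\psi$. Apply (1) with $\lambda$ equal to the value of $J$ at the instant considered:
$$\dot J=-2\int_DR\,(R+a\psi+b)-\mathbf v\cdot\dot x=-e^2 .$$

(ii) Let $\lambda=\lim_{t\to\infty}J(t)$ and $E=J-\lambda$. If $E$ vanishes at some time, then $e=0$ afterwards and the solution rests at a critical point. We may thus assume $E>0$.

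If the first alternative fails, $x(t)$ has an accumulation point $x^*\in\tilde\Omega_r$ as $t\to\infty$. Use Lemma 1 at $p_0=(x^*,r)$, with $r$ fixed, and take $\mathcal N$ from Lemma 2. While $x(t)\in\mathcal N$, the function $u(t)$ is bounded in $H$ and $Q(x,u)=E$. Moreover,
$$\Delta\psi+\lambda\psi=R-E\psi,\qquad \int_{\partial B}\big(|\nabla\psi|^2-\lambda\psi^2\big)\mathbf n=-\dot x+E\int_{\partial B}\psi^2\mathbf n .$$
Lemma 1(b) and the trace inequality therefore give
$$|\nabla Q|\le C(e+E).\tag{9}$$
For large $t$, Lemma 2 yields $E^\theta\le C(e+E)$. Since $\theta<1$ and $E\to0$, this improves to $E^\theta\le Ce$. As $\dot E=-e^2$, we get $e\le-C\frac d{dt}E^{1-\theta}$, and so
$$\int_{t_0}^te\le CE(t_0)^{1-\theta}\qquad\text{as long as }x([t_0,t])\subset\mathcal N .$$
Choose $t_0$ large with $x(t_0)$ close to $x^*$. Since $|\dot x|\le e$, the center never leaves $\mathcal N$ after $t_0$. Hence $e$ is integrable on $[t_0,\infty)$ and $x(t)\to x^*$.

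By (3) and the chain rule, $\|\partial_tu\|\le C(\|R\|+|\dot x|)\le Ce$. Thus $u(t)$ converges to some $u^*$ in $L^2$, and weakly in $H$. Along a sequence of times with $e\to0$, (9) gives $\nabla Q\to0$, and in particular $A(x^*)u^*=0$. Then
$$\lim Q(x^*,u(t))=\lim E=0=Q(x^*,u^*),$$
so $\|\nabla u(t)\|\to\|\nabla u^*\|$ and the convergence is strong in $H$. It follows that $\nabla Q(x^*,u^*)=0$, which is (4) by Lemma 1(b).

Finally, if $\lambda<\mu_3(x^*,r)$, then $\lambda=\mu_2(x^*,r)$ is simple, and (2) gives $\nabla_x\mu_2=-\mathbf v=0$.

(iii) Let $z\in\Psi$ be close to $z^*=(x^*,\psi^*)$ and different from it. The solution from $z$ converges to $z^*$. (If attraction is assumed only in $L^2$, part (ii) upgrades it to $H^1$.) This solution is not constant, so $e\not\equiv0$, and (5) gives $J(z)>J(z^*)$.

If some second eigenfunction $\phi$ were orthogonal to $\psi^*$, the functions $\psi^*\cos s+\phi\sin s$ would have energy at most $J(z^*)$, a contradiction. So $\mu_2(x^*,r)$ is simple with eigenfunction $\psi^*$. By Lemma 1(c), we may take $z=(x,\psi_2(x))$ for $x\ne x^*$ close to $x^*$. This gives $\mu_2(x,r)>\mu_2(x^*,r)$. ∎

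***Proof of Lemma 2.*** The space $Z=\ker A(x^*)$ is finite-dimensional. Let $P$ be the orthogonal projection onto $Z^\perp$. For $x$ near $x^*$, the operator $A_\perp(x)=PA(x)|_{Z^\perp}$ has a bounded inverse that is analytic in $x$. For $\zeta\in Z$, set
$$w(x,\zeta)=\zeta-A_\perp(x)^{-1}PA(x)\zeta,\qquad G(x,\zeta)=Q(x,w(x,\zeta)).$$
Then $PAw=0$, and $G$ is an analytic function of finitely many variables.

Given $(x,u)$, put $g=|\nabla Q(x,u)|$, $\zeta=u-Pu$ and $\eta=u-w\in Z^\perp$. Since $A_\perp\eta=PAu$, we have $\|\eta\|_H\le Cg$. Also $\langle Aw,\eta\rangle_H=0$, and $\nabla Q$ is Lipschitz in $u$ on bounded sets. Hence
$$|Q(x,u)-G|=|\langle A\eta,\eta\rangle_H|\le Cg^2,\qquad |\nabla G|\le C|\nabla Q(x,w)|\le Cg .$$
If $g$ and $|Q|$ are small, so is $|G|$. The Łojasiewicz inequality on $\mathcal N\times\{\zeta\in Z\mid\|\zeta\|_H\le M\}$ then gives $|Q|\le Cg^{1/\theta}+Cg^2\le Cg^{1/\theta}$. If $g$ is bounded away from zero, the claim is immediate. ∎

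***Proof of Lemma 3.*** Restricting the first $j$ eigenfunctions of $\Omega$ to $D$ gives $\limsup\mu_j(x,r)\le\mu_j^\Omega$, by the min-max principle. The first $j$ orthonormal eigenfunctions $u_i$ of $D$ are therefore bounded in $H^1(D)$.

They do not concentrate at the hole. Indeed, fix $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $x_0$. For small $\rho\ge r$, integration along outgoing rays gives
$$\int_{\partial B_\rho(x)}u_i^2\le\int_D|\nabla(\chi u_i^2)|\le C,\qquad\text{so}\qquad \int_{D\cap B_\rho(x)}u_i^2\le C\rho .$$

Extend $u_i$ and $\nabla u_i$ by zero. By this bound and Rellich's theorem away from $x_0$, along a subsequence the $u_i$ converge in $L^2(\Omega)$, their gradients converge weakly, and their eigenvalues converge. The limits are orthonormal. They lie in $H^1(\Omega\setminus\{x_0\})$, which equals $H^1(\Omega)$ because $N\ge2$.

Passing to the limit in $\int_D\nabla u_i\cdot\nabla\phi=\mu_i\int_Du_i\phi$, for $\phi\in H^1(\Omega)$, shows that the limits are eigenfunctions of $\Omega$. Hence $\lim\mu_j(x,r)\ge\mu_j^\Omega$. The argument applies to every subsequence, so the eigenvalues converge. Simplicity identifies every limit of $u$ as $\pm\psi$, and interior elliptic estimates give convergence in $C^1_{\rm loc}$. ∎

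***Proof of Lemma 4.*** Write $\lambda=\mu_k(x,r)$. The coefficient $g(\rho)$ of any spherical harmonic of degree $j$ in $U(\rho)$ satisfies
$$g''+\frac{N-1}\rho g'-\frac{j(j+N-2)}{\rho^2}g+\lambda g=0,\qquad g'(r)=0 .$$
When $\lambda$ is replaced by $0$, the solution with value $1$ at $r$ is
$$h_j(\rho)=\gamma_j^{-1}(\rho/r)^j+(1-\gamma_j^{-1})(\rho/r)^{2-N-j}.$$
For $\rho\ge r$, it is nondecreasing and at least $\frac12(\rho/r)^j$. We have $g=g(r)h_jw_j$, where
$$w_j''+\Big(\frac{N-1}\rho+\frac{2h_j'}{h_j}\Big)w_j'+\lambda w_j=0,\qquad w_j(r)=1,\quad w_j'(r)=0 .$$
The damping coefficient is positive, so $(w_j')^2+\lambda w_j^2$ is nonincreasing and $|w_j'|\le\sqrt\lambda$. Thus, for every $j$,
$$\Pi_jU(\rho)=h_j(\rho)w_j(\rho)\,\Pi_jU(r),\qquad |w_j(\rho)-1|\le\sqrt\lambda\,\rho .\tag{10}$$

Fix a small $\rho$, so that $\sqrt\lambda\rho\le\frac12$ along the sequence. By Lemma 3, $U(\rho)\to\psi(x_0+\rho\,\cdot)$ in $H^1(S)$. For $j\ge\ell$ we have $h_jw_j\ge\frac14(\rho/r)^\ell$, and different degrees are orthogonal in $H^1(S)$. So (10) gives the $O(r^\ell)$ bound.

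Next, $r^\ell h_\ell(\rho)\to\rho^\ell/\gamma_\ell$. By (10), every limit point of the bounded sequence $r^{-\ell}\Pi_\ell U(r)$ has the form
$$(1+O(\rho))\,\gamma_\ell\,\rho^{-\ell}\,\Pi_\ell\psi(x_0+\rho\,\cdot).$$
Now let $\rho\to0$. Since $\Pi_\ell$ annihilates polynomials of degree less than $\ell$, Taylor's formula identifies the limit point as $\gamma_\ell Y_\ell$. ∎

***Proof of Theorem 2.*** (i) Let $r\to0$ and $x\to x_0\in\Omega$. By Lemma 3, $\mu_k(x,r)$ is eventually simple. Formula (2), the Neumann condition and Lemma 4 give
$$\frac{\partial_r\mu_k}{|\partial B_r|}=\mu_k\|U(r)\|^2-r^{-2}\|\nabla_SU(r)\|^2\ \longrightarrow\ \mu Y_0^2-\gamma_1^2\|\nabla_SY_1\|^2 .$$
Here $Y_0=\psi(x_0)$ and $Y_1(\omega)=\nabla\psi(x_0)\cdot\omega$, so $\|\nabla_SY_1\|^2=\frac{N-1}N|\nabla\psi(x_0)|^2$. Since $\gamma_1=\frac N{N-1}$, the limit is $f(x_0)$.

The sequence was arbitrary, so (7) holds uniformly on compact sets. Integrating in $r$ and using Lemma 3 at $r=0$ gives (8). The statements about extrema follow from the uniform convergence of $(\mu_k(\cdot,r)-\mu)/|B_r|$ to $f$.

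(ii) Since $\psi$ is analytic and nonconstant, there are points arbitrarily close to $x^*$ where $\psi\ne0$ and $\nabla\psi\ne0$. Near such a point, write the level set $\{\psi=s\}$ as $\{\nu(s)\cdot y=d(s)\}$, with $\nu$ and $d$ smooth and $|\nu|=1$. Differentiating $\nu(\psi)\cdot y=d(\psi)$ and using $\nu\cdot\nu'=0$, we find
$$\nabla\psi=\frac{\nu}{d'-\nu'\cdot y},\qquad \Delta\psi=-\frac{d''-\nu''\cdot y}{(d'-\nu'\cdot y)^3}.$$
On the level set, the eigenvalue equation thus reads $d''-\nu''\cdot y=\mu s\,(d'-\nu'\cdot y)^3$. Move $y$ within this set in the direction $\nu'(s)$. The left side is affine in the displacement, while the right side is a cubic with leading coefficient $-\mu s|\nu'|^6$. Hence $\nu'=0$.

So $\psi$ depends locally on $\nu\cdot y$ alone, and $\psi=\alpha\cos(\sqrt\mu\,\nu\cdot y+\beta)$ there. By analyticity this holds throughout $\Omega$, and therefore
$$f_\kappa=(1+\kappa)\mu\psi^2-\kappa\mu\alpha^2 .$$
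The local minimizers of a squared cosine are exactly its zeros. ∎
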